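\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}

\title{On pinning in mean field glassy dynamics:\\
monotone steady states of a dragged manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean field equations of Franz and M\'ezard for a lattice manifold in a random potential with power law correlations, when the confining well is dragged at velocity $v$. We consider steady states whose response functions are nonincreasing in time, and construct such states at small $v$ in an explicit open range of parameters. When the replica symmetry breaking is continuous, in any dimension, we prove that the dragging force in these states stays bounded away from zero as $v\to0$ if $0<T<T_c$, and vanishes if $T\ge T_c$. Below $T_c$ the slow relaxation occurs on the single time scale $1/v$ and does not follow the hierarchical solution. For a single particle, these states are also pinned in the glass phase of short range potentials with exponent $1<\gamma\le\gamma_c\simeq1.3044$, the value predicted by Horner. The proofs rest on an exact equation for the flow of heat between time scales.
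\end{abstract}

\section{Introduction}

The mean field theory of aging \cite{CK,FM,CLD} proposes that a glass displays its static replica symmetry breaking (r.s.b.) in its slow dynamics. For a manifold in a long range random potential the static solution has continuous r.s.b.\ \cite{MP}. Franz and M\'ezard \cite{FM}, building on \cite{KH}, associated with it a hierarchy of widely separated time scales, each with its own fluctuation dissipation ratio. They left open whether the dynamics selects such a solution. They also asked for a rigorous study of the equations at large times, and for an extension to driven systems.

A slow drive is a natural test of the hierarchy, since the inverse velocity takes the place of the waiting time. With weak non potential forces the hierarchy has been reported numerically \cite{BBK}. Horner \cite{Ho} found something quite different for a particle pulled by a constant force, without confinement. From a numerical integration and an approximate analysis by effective exponents, he concluded that there is no hierarchy, and that there is a finite threshold force at positive temperature when the correlation exponent $\gamma$ is below $1.3044$. For larger $\gamma$ he found creep; see also \cite{Th}. On the rigorous side, the analogous equations for spherical spin glasses have been derived \cite{BDG} and analysed at high temperature \cite{DGM}, and the threshold energy of pure models is known in the low temperature limit \cite{Se}. We know of no proof of pinning in equations of this type.

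In this paper we drag the confining well of the model of \cite{FM} at velocity $v$, and study the force $F$ needed to do so. We take the mean field equations as given. We consider their time translation invariant solutions in which the response of every mode is nonincreasing, and call them \emph{monotone steady states}. The results are the following.

1) Suppose that the r.s.b.\ is continuous, as it is for $\gamma<1$ in every dimension $D$. Then monotone steady states are pinned throughout the glass phase: $\liminf_{v\to0}F>0$ for $0<T<T_c$, while $F\to0$ for $T\ge T_c$ (Theorem 1).

2) Under the same assumptions, for $T<T_c$, the whole slow relaxation takes place at times of order $1/v$, and it violates the relations of the replica solution (Theorem 1).

3) For $D=0$ and $1<\gamma\le\gamma_c$, where the static r.s.b.\ has a single step, monotone steady states are still pinned in the glass phase (Theorem 2). Here
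\begin{equation}
\gamma_c=\Big(2\,\frac{\Gamma(4/3)^2}{\Gamma(5/3)}-1\Big)^{-1}\simeq1.3044 .
\label{gc}
\end{equation}

4) Monotone steady states exist for all small $v$ under an explicit inequality on the parameters (Theorem 3). This inequality holds on an open part of the glass phase for every $D$ when $\gamma<1$, and for $D=0$ when $\gamma>1$. Where it holds, 1)--3) give pinned solutions with no unproved hypothesis. Elsewhere the existence of monotone steady states remains open.

The mechanism is the following. The effective temperature \cite{CKP} obeys a linear equation, one form of which appears in \cite{Ho}. We write it as Kirchhoff's law for a network whose nodes are the time lags. The current through the network is at most $Fv$. A time scale $\tau$ which carries a response $\ell$ has a conductance of order $\ell^3/\tau$. Neighbouring scales much shorter than $1/v$ must therefore share one temperature, whereas the hierarchy requires a temperature which varies continuously. The cube is the origin of the fraction $1/3$ in (\ref{gc}), much as in Onsager's criterion for turbulent dissipation \cite{On}.

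Section 2 sets up the equations and section 3 recalls the statics. Section 4 derives the network equation, and section 5 treats the short times. Pinning is proved in section 6 for continuous r.s.b., and in section 7 for short range correlations. The existence proof is in the appendix.

\section{The model}

The manifold is a field $\phi_x\in\mathbb R^N$, $x\in\mathbb Z^D$, with energy
\[
H=\frac12\sum_{\langle xy\rangle}|\phi_x-\phi_y|^2
+\sum_x\Big(\frac\mu2|\phi_x-vt\,\mathbf e|^2+V(x,\phi_x)\Big),
\qquad |\mathbf e|^2=N .
\]
It follows a Langevin dynamics at temperature $T$. The Gaussian potential has covariance $-N\delta_{xy}f(|\phi-\phi'|^2/N)$, which enters only through
\[
\Delta(b)=2f'(b)=(\theta+b)^{-\gamma},\qquad
\kappa(b)=-2\Delta'(b)=2\gamma(\theta+b)^{-1-\gamma}.
\]
The parameters $\gamma,\theta,\mu,T$ are positive and fixed, and $0<v\le1$. Let $\varrho(d\e)$ be the density of states of the elastic term. It is a probability measure on $[0,4D]$, equal to $\delta_0$ for the toy model $D=0$. We put
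\[
G(K)=\int\frac{\varrho(d\e)}{K+\e},\qquad I(K)=-G'(K),\qquad p=\frac\gamma{1+\gamma}.
\]

A steady state is described by the responses $r_\e(\tau)$ of the modes and by the mean square displacement $B(\tau)$ in the moving frame. Set
\[
b=B+v^2\tau^2,\qquad r=\int r_\e\,d\varrho,\qquad k=\kappa(b)\,r,\qquad
K(\tau)=\mu+\int_\tau^\infty k .
\]
The stationary form of the $N=\infty$ equations of \cite{FM}, with the drift included as in \cite{Ho}, is
\begin{gather}
r_\e(\tau)+\int_0^\tau\big(K(\tau-u)+\e\big)\,r_\e(u)\,du=1,\label{eqr}\\
B=2\big(\cC(0)-\cC\big),\qquad \cC=2TJ+J*\Delta(b),\label{eqc}
\end{gather}
where $J(\tau)=\int d\varrho\int_0^\infty r_\e(s)\,r_\e(s+|\tau|)\,ds$ and $b$ is extended as an even function. Equation (\ref{eqr}) is the integrated form of $r_\e'=-(K(0)+\e)r_\e+k*r_\e$ with $r_\e(0)=1$. Equation (\ref{eqc}) says that each mode responds to a noise of covariance $2T\delta+\Delta(b)$. The force exerted by the well is
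\[
F=v\Big(1+\int_0^\infty\tau\,k(\tau)\,d\tau\Big).
\]

A \emph{monotone steady state} is a continuous solution of (\ref{eqr}), (\ref{eqc}) with $B\ge0$, in which every $r_\e$ is nonnegative and nonincreasing. Limits $v\to0$ are taken along an arbitrary sequence of such states. The letters $c,C$ denote positive constants which depend neither on $v$ nor on the state. We write
\[
\chi(\tau)=\int_0^\tau r,\qquad \ell(\tau)=\tau\, r(\tau).
\]
Thus $\ell$ is the response per unit of $\ln\tau$.

We shall use some elementary bounds freely. Since $k\le\kappa(v^2\tau^2)$, $K$ is finite and tends to $\mu$. The Laplace transform of (\ref{eqr}) then gives $\int_0^\infty r_\e=1/(\mu+\e)$. Hence $\chi(\infty)=G(\mu)$ and
\[
\mu\le K\le C,\qquad e^{-C\tau}\le r_\e\le1,\qquad \ell\le1/\mu,\qquad J\le r/\mu,\qquad B\le C .
\]
In particular $\kappa(b(\tau))\ge c$ as long as $v\tau$ is bounded. Since $v\tau\,\kappa(v^2\tau^2)\le C$, we have for every $\tau\ge0$
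\begin{equation}
v\tau\,\big(K(\tau)-\mu\big)\le F\le v+Cv\tau+C\big(G(\mu)-\chi(\tau)\big).
\label{force}
\end{equation}
Taking $\tau=0$ gives $F\le C$.

\section{Static replica solution}

We recall the replica solution \cite{MP,FM} in the variables used below. It serves only to name the phases; no static result enters the proofs.

Define
\[
\Omega(K)=\big(2\gamma I(K)\big)^{-p},\qquad\text{so that}\qquad
\kappa(b)\,I(K)=\big(\Delta(b)/\Omega(K)\big)^{1/p}.
\]
At each level of the continuous r.s.b.\ solution, and of its hierarchical dynamical counterpart, one has
\begin{equation}
\chi=G(K),\qquad \kappa(b)\,I(K)=1 .
\label{rsb}
\end{equation}
The second relation defines $b=b_*(K)$ on the interval $\mathcal K=\{K\ge\mu:\kappa(0)I(K)\ge1\}$. Differentiation gives $db_*/dG=2\Omega'(K)$. The level $K$ thus has effective temperature $\Omega'(K)$ and Parisi parameter $u=T/\Omega'(K)$. We say that the r.s.b.\ is \emph{continuous} when $u$ varies in the admissible direction:
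\begin{equation}
\Omega''<0\quad\text{on }\mathcal K. \tag{C}
\end{equation}

With $m_j=\int(K+\e)^{-j}d\varrho$, condition (C) reads $3m_2m_4>2(1+p)m_3^2$. By the Cauchy--Schwarz inequality it holds for $\gamma<1$ in every dimension. For $D=1,2,3$, the ratio $3m_2m_4/m_3^2$ tends to $2(6-D)/(4-D)$ as $K\to0$. In these dimensions (C) therefore also holds when $\gamma(2-D)<2$ and $\theta$ is large. For $D=0$ and $\gamma>1$, $\Omega\propto K^{2p}$ is strictly convex.

The plateau of the short time dynamics is described by
\[
\Phi_T(K)=K-\frac1T\,\Delta\big(2TG(K)\big),\qquad K\ge\mu .
\]
For $D=0$ this is, up to a factor, the function minimised in sect.~4 of \cite{FM}. Let $K_1$ be its largest minimiser, and put $\chi_1=G(K_1)$, $b_1=2T\chi_1$. The \emph{glass phase} is the set of parameters for which $\mu$ is not a minimiser. Since $\Phi_T'=1-\kappa(2TG)I$, we have $\kappa(b_1)I(K_1)=1$ in the glass phase.

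The derivative $\Phi_T'$ is positive outside $\mathcal K$, and on $\mathcal K$ it has the sign of $2TG-b_*$. This last quantity is positive at the upper end of $\mathcal K$, where $b_*=0$. Under (C) it is a strictly concave function of $G$. The minimiser is then unique, and the glass phase is $T<T_c$, where
\[
\kappa\big(2T_cG(\mu)\big)\,I(\mu)=1
\]
(we set $T_c=0$ if there is no positive solution). For $D=0$ and $\gamma>1$, $2TG-b_*$ is strictly convex in $G$. Then $\Phi_T$ has at most one interior local minimum, so the minimiser is again unique in the glass phase.

\section{The effective temperature}

The effective temperature at lag $\tau$ is
\[
\Theta(\tau)=\frac{B'(\tau)}{2r(\tau)} ,
\]
and $T/\Theta$ is the fluctuation dissipation ratio. For $\tau,u>0$ put
\[
j(\tau)=-J'(\tau),\qquad P(\tau,u)=J(\tau-u)-J(\tau+u),\qquad a(\tau,u)=k(\tau)P(\tau,u)k(u).
\]
Because the $r_\e$ are nonincreasing, $j$ and the symmetric kernels $P,a$ are nonnegative. More precisely,
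\begin{equation}
\tfrac12r^2\le j\le r,\qquad P(\tau,u)\ge c\,\big[r(|\tau-u|+1)-r(\tau+u)\big].
\label{Plow}
\end{equation}
For the first pair of bounds, insert $r_\e(s+\tau)\le r_\e(s)\le1$ in $j=-\int d\varrho\int r_\e(s)r_\e'(s+\tau)ds$ and use Jensen's inequality. For the last one, keep only $s\le1$ in the integral which defines $P$.

\begin{lemma}\label{net}
In a monotone steady state,
\begin{equation}
\int_0^\infty a(\tau,u)\big(\Theta(\tau)-\Theta(u)\big)du+2k(\tau)j(\tau)\big(\Theta(\tau)-T\big)=Q(\tau),
\label{kirch}
\end{equation}
where $Q(\tau)=v^2k(\tau)\int_0^\infty P(\tau,u)\,\kappa(b(u))\,u\,du>0$ and $\int Q\le Fv$. Moreover $\Theta\ge T$, so that $b$ increases and $k$ decreases. For every $\vt$,
\begin{equation}
\iint_{\Theta(u)\le\vt\le\Theta(\tau)}a(\tau,u)\big(\Theta(\tau)-\Theta(u)\big)\,du\,d\tau\le Cv ,
\label{cut}
\end{equation}
and for $\tau\le1/v$,
\begin{equation}
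0\le b(\tau)-2T\chi(\tau)\le Cv/r(\tau)^2+v^2\tau^2 .
\label{fdt}
\end{equation}
\end{lemma}

\begin{proof}
The Fourier transform of $r_\e$ is $\hat r_\e=(K(0)+\e-i\omega-\hat k)^{-1}$. Hence $\operatorname{Im}\hat r=\hat J\,(\omega+\operatorname{Im}\hat k)$. This relation and the derivative of (\ref{eqc}) read, on the half line,
\begin{equation}
r=2j+Pk,\qquad \tfrac12B'=2Tj+P\big(\tfrac12\kappa(b)\,b'\big),
\label{two}
\end{equation}
where $P$ acts as an integral operator. Note that $\frac12\kappa(b)b'=k\Theta+v^2\tau\kappa(b)$. Multiply the first equation by $k\Theta$, the second by $k$, and subtract. This gives (\ref{kirch}). Since $Pk\le r$, we have $\int Q\le v^2\int\tau k\le Fv$. Also $B'$ is bounded because $J'$ is bounded and integrable, so $\iint a(\tau,u)|\Theta(u)|\le\frac12\int k|B'|<\infty$.

Integrate (\ref{kirch}) over a set $E$. By symmetry, the pairs with both points in $E$ cancel. For $E=\{\Theta<T\}$ the left side is then nonpositive while $Q>0$, so $E$ is empty. The choices $E=\{\Theta>\vt\}$ and $E=\{\Theta\ge\vt\}$ give (\ref{cut}). The choice $E=(0,\infty)$ gives $\int\kappa(b)\,j\,(B'-2Tr)\le Cv$, and (\ref{fdt}) follows from $j\ge r^2/2$.
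\end{proof}

Equation (\ref{kirch}) is Kirchhoff's law with conductances $a$, a source $Q$, and a contact $2kj$ with the heat bath. The next lemma shows that a well connected range of scales has a single temperature.

\begin{lemma}\label{one}
Let $2\le L\le\tau\le1/(Lv)$, and suppose that $r(L\tau)\le\frac34r(\tau)$. Then there is $\vt\ge T$ such that
\[
\int_{\tau/L}^{\tau}|b'-2\vt\, r|\le C L^3\,\frac{v\tau}{\ell(\tau)^2}.
\]
\end{lemma}

\begin{proof}
Put $\rho=r(\tau)$ and $h=\tau/2L$. The interval on which $r$ falls from $\rho$ to $\frac34\rho$ is covered by at most $2L^2$ intervals of length $h$. So there is $x\in[\tau,L\tau]$ with $r(x)\ge\frac34\rho$ and $r(x)-r(x+h)\ge\rho/8L^2$.

For $u\in[\tau/L,\tau]$ and $u'\in[x-h,x]$ we have $|u-u'|+1\le x$ and $u+u'\ge x+h$. By (\ref{Plow}), $a(u,u')\ge c\rho^2L^{-2}r(u)$. Let $\vt$ be a median of $\Theta$ on $[x-h,x]$. In (\ref{cut}), pair each $u$ with the half of $[x-h,x]$ on which $\Theta$ lies on the other side of $\vt$. We obtain
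\[
c\rho^2L^{-2}h\int_{\tau/L}^\tau r\,|\Theta-\vt|\le Cv .
\]
This is the claim with $B'$ in place of $b'$. The difference contributes at most $v^2\tau^2$, which is smaller than the stated bound.
\end{proof}

\section{Analytic study of the asymptotic regime}

The departures from the two relations (\ref{rsb}) are measured by
\[
Z=G(K)-\chi,\qquad Y=\kappa(b)\,I(K)-1=\frac{dZ}{d\chi}.
\]
They are controlled by
\[
\cA(\tau)=r(\tau)+\iint_{u,u'\le\tau<u+u'}k(u)\,r(u')\,du\,du' .
\]

\begin{lemma}\label{plat}
We have $c\cA\le Z\le C\cA$, and $\cA=1-K\chi$ when $D=0$. For $\tau\ge1$,
\begin{gather}
r(\tau)+\tfrac12\kappa(b(\tau))\,\ell(\tau)^2\le\cA(\tau)\le C\,r(\tau/2)\int_0^\tau u\,r(u)\,du,
\label{area}\\
Z(\tau)\le C\ell(\tau),\qquad Y(2\tau)\le C\ell(\tau).
\label{ZY}
\end{gather}
\end{lemma}

\begin{proof}
Let $\chi_\e=\int_0^\tau r_\e$. By (\ref{eqr}), $1-(K+\e)\chi_\e$ equals the expression $\cA$ with $r$ replaced by $r_\e$ and $k$ unchanged. Dividing by $K+\e$ and averaging gives the first statements.

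The lower bound in (\ref{area}) follows from the monotonicity of $r$ and $k$. For the upper bound, one of $u,u'$ exceeds $\tau/2$, and it ranges over an interval whose length is at most the other variable. The term $r(\tau)$ is absorbed because $\int_0^1ur\ge c$. In particular $Z(2\tau)\le C\ell(\tau)$. Since $Y$ is bounded and $\chi(2\tau)-\chi(\tau)\le\ell(\tau)$, the bound on $Z(\tau)$ follows.

Finally, $r_\e'(2\tau)\le0$ gives
\[
(K(0)+\e)\,r_\e(2\tau)\ge (k*r_\e)(2\tau)\ge r_\e(2\tau)\int_0^\tau k+k(2\tau)\,\chi_\e(\tau).
\]
Thus $r_\e(2\tau)\ge k(2\tau)\chi_\e(\tau)/(K(\tau)+\e)$. Averaging over $\e$ gives
$1\ge\kappa(b(2\tau))\,[I(K(\tau))-Z(\tau)/\mu]$. As $K(\tau)-K(2\tau)\le C\ell(\tau)$, this proves the bound on $Y$.
\end{proof}

We now choose times at which $\ell$ is small. Put
\[
\Lambda_i=0.9\,(0.95)^i\ln(1/v),\qquad \eta_i=1/\Lambda_i .
\]
Since $\int\ell\,d\tau/\tau\le1/\mu$, there are times $t_0\le t_1\le\dots$ with
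$\Lambda_{i+1}\le\ln(1/vt_i)\le\Lambda_i$ and $\ell(t_i/2)\le C\eta_i$. In particular $v^{-0.1}\le t_0\le v^{-0.15}$. By (\ref{ZY}),
\begin{equation}
0\le Z(t_i)\le C\eta_i,\qquad Y(t_i)\le C\eta_i .
\label{ti}
\end{equation}

\begin{lemma}\label{fast}
There is $t'\le t_0$ such that, as $v\to0$, $\chi(t_0)-\chi(t')\to0$ and $b-2T\chi\to0$ uniformly on $[0,t']$. Every limit point of $K(t_0)$ minimises $\Phi_T$.
\end{lemma}

\begin{proof}
Let $t'$ be the largest time in $[0,t_0]$ with $r(t')\ge\eta_0/t_0$. Then $\chi(t_0)-\chi(t')\le\eta_0$, and (\ref{fdt}) gives the uniform convergence. Integrating $dK=-\kappa(b)\,d\chi$ and using $Z(t_0)\to0$, we get
\[
K(0)=\Delta(0)/T+\Phi_T(K(t_0))+o(1).
\]
Given any $K'>\mu$, choose $\tau$ with $\chi(\tau)=G(K')$. Then $K(\tau)\le K'$, because $Z\ge0$. Since $b\ge2T\chi$,
\[
K(0)\le K'+\int_0^{G(K')}\kappa(2T\chi)\,d\chi=\Delta(0)/T+\Phi_T(K').\qedhere
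\]
\end{proof}

At short times, then, the driven system is in equilibrium, and in the glass phase it reaches the marginal plateau postulated in \cite{KH}.

\section{The non asymptotic regime: pinning}

\begin{theorem}
Assume {\rm(C)}, and consider any sequence of monotone steady states with $v\to0$. If $T\ge T_c$, then $F\to0$. If $0<T<T_c$, then:

{\rm(a)} $\liminf F>0$.

{\rm(b)} For each $K'\in(\mu,K_1)$, the time $\tau$ at which $K(\tau)=K'$ lies between two positive multiples of $1/v$, and $\liminf Z(\tau)>0$. In particular {\rm(\ref{rsb})} fails at every intermediate level.

{\rm(c)} For all small $\sigma>0$,
\[
c\,\sigma^{1/3}\le\liminf\big[\chi(\sigma/v)-\chi_1\big]
\le\limsup\big[\chi(\sigma/v)-\chi_1\big]\le C\,|\ln\sigma|^{-1/3}.
\]
\end{theorem}

We first describe one interval $[t_i,t_{i+1}]$. This step does not use (C).

\begin{lemma}\label{piece}
Let $\Lambda_i$ exceed a large constant, and write $\eta=\eta_i$. There are $t_i'\in[t_i,t_{i+1}]$, $\vt\ge T$ and $S\ge0$ such that $\chi(t_{i+1})-\chi(t_i')\le\eta$, $K(t_i)-K(t_{i+1})=S+O(\eta)$, and
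\begin{equation}
b-b(t_i)=2\vt\,\big(\chi-\chi(t_i)\big)+O(\eta)\quad\text{on }[t_i,t_i'].
\label{lin}
\end{equation}
The function
\[
y(s)=\Delta(b(t_i))-\vt s-\Omega\big(K(t_i)-s\big),\qquad 0\le s\le S,
\]
satisfies, for some weight $c\le m(s)\le C$ and all $s\le S$,
\begin{equation}
y(0)\le C\eta,\qquad \int_0^s my\ge-C\eta,\qquad \int_0^S my\le C\eta .
\label{y}
\end{equation}
Moreover $y(S)$ differs by $O(\eta)$ from the value of $\Delta(b)-\Omega(K)$ at $t_i'$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_i$. We have $t_{i+1}/t_i\le e^{0.1\Lambda}$ and $vt_{i+1}\le e^{-0.9\Lambda}$. Let $t_i'$ be the largest time in $[t_i,t_{i+1}]$ with $r\ge\eta/t_{i+1}$. If there is none, take $t_i'=t_i$ and $\vt=T$.

Otherwise $\ell(t_i')\ge\eta e^{-0.1\Lambda}$. Since $\ell\le1/\mu$, Lemma \ref{one} applies at $t_i'$ with $L=2(1+1/\mu)\Lambda e^{0.1\Lambda}$. Its range contains $[t_i,t_i']$, and its error is at most $C\Lambda^5e^{-0.4\Lambda}\le\eta$. This proves (\ref{lin}).

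Let $\tilde b$ be the affine function of $\chi$ obtained by dropping the error in (\ref{lin}). Solve $d\tilde K=-\kappa(\tilde b)\,d\chi$ starting from $K(t_i)$, and put $\tilde Z=G(\tilde K)-\chi$. Then $\tilde K-K$ and $\tilde Z-Z$ are $O(\eta)$. Use $s=K(t_i)-\tilde K$ as the variable, and let $S$ be its final value. We have $\Delta(\tilde b)=\Delta(b(t_i))-\vt s$, so $y=\Delta(\tilde b)-\Omega(\tilde K)$ and
\[
\frac{d\tilde Z}{ds}=\frac{(\Delta(\tilde b)/\Omega(\tilde K))^{1/p}-1}{\kappa(\tilde b)}=m\,y .
\]
The weight $m$ is bounded above and below, since $\tilde b$ is bounded and $\mu/2\le\tilde K\le C$. Now (\ref{y}) follows from $Z\ge0$ and from (\ref{ti}) at the two ends.
\end{proof}

\begin{proof}[Proof of Theorem 1]
By Lemma \ref{fast}, $K(t_0)\to K_1$ and $\chi(t_0)\to\chi_1$. If $T\ge T_c$ then $K_1=\mu$, and (\ref{force}) at $\tau=t_0$ gives $F\to0$. From now on $T<T_c$.

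\emph{The upper bound in} (c). Condition (C) holds on a neighbourhood of $[\mu,K_1]$, so $y''\ge c$ in Lemma \ref{piece}. Subtract $C\eta$ from $y$, so that $y(0)\le0$. The integral bounds in (\ref{y}) persist with a larger constant. Let $s_0$ be the last point at which $y\le0$. Convexity gives
\[
y\le-c\,s(s_0-s)\ \text{ on }[0,s_0],\qquad y\ge c\,(s-s_0)^2\ \text{ on }(s_0,S].
\]
By (\ref{y}), $s_0^3\le C\eta$ and $(S-s_0)^3\le C\eta$. Therefore
\[
K(t_i)-K(t_{i+1})\le C\eta_i^{1/3}.
\]
The $\eta_i$ grow geometrically. Summing over the intervals which meet $[t_0,\sigma/v]$ gives $K(t_0)-K(\sigma/v)\le C|\ln\sigma|^{-1/3}$. The same bound holds for $\chi(\sigma/v)-\chi(t_0)$, since $\kappa(b)\ge c$.

\emph{Parts} (a) \emph{and} (b). Given $K'$, choose $\sigma$ so small that $\liminf K(\sigma/v)>K'$. Then (\ref{force}) gives $F\ge\sigma(K'-\mu)$ for small $v$, which is (a).

The time $\tau$ with $K(\tau)=K'$ exceeds $\sigma/v$. By (\ref{force}) and $F\le C$, there is a constant $A$ with $K(A/v)\le(K'+\mu)/2$. Hence $\tau\le A/v$ and $k(\tau)A/v\ge(K'-\mu)/2$. So $\ell(\tau)$ is bounded below, and by (\ref{area}) so is $Z(\tau)$.

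\emph{The lower bound in} (c). Put $\bar\tau=\sigma/2v$ and $\varphi(\tau)=\min(1,\tau/\bar\tau)$. Multiply (\ref{kirch}) by $\varphi^2/\Theta$ and integrate. Picone's inequality
$(\Theta_1-\Theta_2)(\varphi_1^2/\Theta_1-\varphi_2^2/\Theta_2)\le(\varphi_1-\varphi_2)^2$ gives
\begin{equation}
\int\frac{Q\varphi^2}{\Theta}\le\iint_{u<\tau}a(\tau,u)\big(\varphi(\tau)-\varphi(u)\big)^2+2\int kj\varphi^2 .
\label{picone}
\end{equation}
By (b) there is an interval $[\tau/2,\tau]$, with $\tau$ of order $1/v$, on which $r\ge cv$. On this interval $\varphi=1$ if $\sigma$ is small, $Q\ge cv^2$ by (\ref{Plow}), and $\int\Theta\le C/v$. By the Cauchy--Schwarz inequality, the left side of (\ref{picone}) is at least $cv$.

Put $\delta=2(\chi(2\bar\tau)-\chi(t_0))$, so that $\ell\le\delta$ on $[2t_0,2\bar\tau]$. Since $P(\tau,u)\le Cr(\tau-u)$, the pairs with $\tau\le2u$ contribute at most
\[
\frac C{\bar\tau^2}\int_0^{\bar\tau}du\;r(u)^2\int_0^ux^2r(x)\,dx\le \frac{C\delta^3}{\bar\tau}+\frac{Ct_0^3}{\bar\tau^2}.
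\]
For the other pairs, split the range of $\tau$ into $[2\bar\tau,\infty)$ and the dyadic intervals below $2\bar\tau$. On the part with left end $x$ we have $\int_{\tau>2u}P(\tau,u)\,d\tau\le2uJ(x/2)$. This part therefore contributes at most $C\bar\tau^{-2}\ell(x/2)^2\int_0^xur$. The sum over $x$ is at most $C\delta^3/\bar\tau+o(v)$. The same splitting bounds the last term of (\ref{picone}) by $C\bar\tau^{-2}\sum_x\ell(x)^2=O(v^2)$. Altogether $cv\le C\delta^3/\bar\tau+o(v)$, which is the claim.
\end{proof}

\section{The toy model with short range correlations}

In this section $D=0$, $\gamma>1$, and the parameters are in the glass phase. The aging solution of \cite{CLD} has a single slow temperature $\vt_*$. In our variables it is the slope for which the line $b=b_1+2\vt_*(\chi-\chi_1)$ arrives at $K=\mu$ when $\chi=1/\mu$:
\begin{equation}
\Delta(b_1)-\Delta\big(b_1+2\vt_*(1/\mu-\chi_1)\big)=\vt_*\,(K_1-\mu).
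\label{tstar}
\end{equation}
The left side divided by $\vt_*$ decreases from $K_1(K_1-\mu)/\mu$ to $0$, so there is exactly one positive solution. We have $\vt_*\ne T$, since equality would mean $\Phi_T(\mu)=\Phi_T(K_1)$. Define
\[
\lambda=\frac{\vt_*}{\Omega'(K_1)},\qquad R(\beta)=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)} .
\]
In mode coupling theory, $R(\beta)=\lambda$ determines the exponent $\beta$ of the departure from the plateau \cite{Go}.

Along the line, $Z$ vanishes at both ends, and $dZ/ds$ has the sign of $y(s)=\Omega(K_1)-\vt_*s-\Omega(K_1-s)$. So $y$ changes sign on $(0,K_1-\mu)$. As $\Omega\propto K^{2p}$ is strictly convex, this forces $\Omega(K_1)/K_1<\vt_*<\Omega'(K_1)$, that is,
\begin{equation}
\frac{1+\gamma}{2\gamma}<\lambda<1 .
\label{lam}
\end{equation}

\begin{theorem}
Let $D=0$ and $\gamma>1$, with parameters in the glass phase. If $\lambda>R(1/3)$, then $\liminf F>0$ along every sequence of monotone steady states with $v\to0$. By {\rm(\ref{lam})}, this covers the whole glass phase when $1<\gamma\le\gamma_c$.
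\end{theorem}

Fix $0<\beta_0<\beta<1/3$ with $R(\beta_0)<\lambda$. We shall show that, if $F\to0$, the response per scale decreases no faster than $\tau^\beta$ towards short times. The conductance $\ell^3/\tau$ then never becomes small, and the slow modes cannot keep a temperature different from that of the bath. The next lemma is one step of this argument.

\begin{lemma}\label{step}
Given $C_1$, there are $L\ge4$ and $\zeta>0$ with the following property. Let $\tau\ge L$, put $l=\ell(\tau)$, and suppose that

{\rm(i)} $l$, $|\chi(\tau)-\chi_1|$ and $|b(\tau)-b_1|$ are at most $\zeta$;

{\rm(ii)} $\int_{\tau/L}^\tau|b'-2\vt r|\le\zeta l$ for some $\vt$ with $|\vt-\vt_*|\le\zeta$;

{\rm(iii)} $\kappa(b(\tau))-\kappa(b(u))\le C_1L\,r(\tau)\,u$ for all $u\ge\tau$.

\noindent Then $\ell(u)>(u/\tau)^\beta\, l$ for some $u\in[\tau/L,\tau/2]$.
\end{lemma}

\begin{proof}
Suppose not. The constants below do not depend on $L$ or $\zeta$. Put $u_0=2\tau/L$, $\nu=L^{-\beta}$ and $\delta(u)=\chi(u)-\chi(u_0)$. A subscript $0$ denotes a value at $u_0$. We have
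\[
\ell(u_0/2)\le\nu l,\qquad \delta(u)\le C(u/\tau)^\beta l\ \text{ on }[u_0,\tau],\qquad \delta(\tau)\ge l/2 .
\]
The derivative of $\cA=1-K\chi$ with respect to $\chi$ is $W=\kappa(b)\chi-K$, and $dW=2\kappa\,d\chi+\chi\kappa'\,db$. Put $\kappa_1=\kappa(b_1)$. Then $\chi_1|\kappa'(b_1)|=\kappa_1/\Omega'(K_1)$, so (i) and (ii) give
\begin{equation}
\cA(u)=\cA_0+W_0\,\delta(u)+\kappa_1(1-\lambda)\,\delta(u)^2+O(\zeta l^2)\quad\text{on }[u_0,\tau].
\label{quad}
\end{equation}

We first show that the first two terms cannot be large and positive. By (\ref{ZY}), $W_0\le K_0Y_0\le C\nu l$. Put $x=u_0^{-1}\int_0^{u_0}ur$. By (\ref{area}), and by (\ref{quad}) with $\cA(\tau)\ge0$,
\begin{equation}
\cA_0\le C\nu lx,\qquad -W_0\le C(l+\nu x).
\label{A0}
\end{equation}
To bound $x$, let $A_n=\int_0^\infty u^nr\,e^{-zu}du$. Equation (\ref{eqr}) reads $1/A_0=z+K(0)-\int ke^{-zu}du$. Two derivatives in $z$ give
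\begin{equation}
\frac{2A_1^2}{A_0}=\int_0^\infty u^2r\,e^{-zu}\big(1-\kappa(b(u))A_0^2\big)\,du .
\label{lap}
\end{equation}
Take $z=1/(Mu_0)$ with $M\ge1$. Then
\[
A_0\ge\chi_0-x/M,\qquad A_1\ge cu_0x,\qquad A_2\le u_0^2\,(x+CM^3l).
\]
Since $1-\kappa(b_0)\chi_0^2=\cA_0-\chi_0W_0$, we deduce from (\ref{A0}), (ii) and (iii) that
\[
1-\kappa(b(u))A_0^2\le C\big(l+(\nu+1/M)x\big)+CL\,r(\tau)\,u\,\mathbf 1_{u>\tau}.
\]
The last term contributes at most $Cu_0^2l^2L^3\int_1^\infty t^3e^{-tL/2M}dt$ to (\ref{lap}). This is less than $u_0^2l^2$ when $L$ is large compared with $M$. Hence
\[
x^2\le C\,(x+M^3l)\,\big(l+(\nu+1/M)x\big).
\]
Fix $M$ large. For all large $L$ we get $x\le Cl$, and so $\cA_0\le C\nu l^2$. Thus
\begin{equation}
\cA(u)\le\kappa_1(1-\lambda)\,\delta(u)^2+C(\nu+\zeta)\,l^2\quad\text{on }[u_0,\tau].
\label{up}
\end{equation}

Now let $u_*$ maximise $\delta(u)/u^{\beta_0}$ on $[u_0,\tau]$. Comparison with $u=\tau$ gives
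\[
\tfrac12(u_*/\tau)^{\beta_0}\,l\le\delta(u_*)\le C(u_*/\tau)^\beta\, l .
\]
So $u_*\ge c\tau$ and $\delta(u_*)\ge cl$. Let $U,U'$ be independent variables in $[u_0/u_*,1]$ with distribution function $\delta(u_*t)/\delta(u_*)$. This function is at most $t^{\beta_0}$. By stochastic domination,
\[
\mathbb P(U+U'\le1)\le\int_0^1\beta_0t^{\beta_0-1}(1-t)^{\beta_0}dt=R(\beta_0).
\]
The definition of $\cA$ then gives $\cA(u_*)\ge(\kappa_1-C\zeta)\,(1-R(\beta_0))\,\delta(u_*)^2$. Since $R(\beta_0)<\lambda$, this contradicts (\ref{up}) when $\nu$ and $\zeta$ are small.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Suppose that $F\to0$ along a subsequence.

\emph{Step 1: the limiting relation between $b$ and $\chi$.} Let $n$ be the last index with $\Lambda_n\ge\frac13\ln(1/F)$. Then $\eta_n\to0$ and $vt_n\to0$. By (\ref{force}), $K(t_n)\to\mu$.

In Lemma \ref{piece} we now have $y''\le-c$ and $y'\le C$. Call an interval \emph{large} if $S\ge A\eta^{1/4}$, where $A$ is a large constant. If $y(0)=-\alpha<0$, then (\ref{y}) and $y'\le C$ give $\alpha\min(\alpha,S)\le C\eta$. So a large interval has $y(0)\ge-C\eta^{1/2}$. Concavity gives
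\[
C\eta\ge\int_0^Smy\ge cS^3-CS\,\big(y(0)_-+y(S)_-\big),
\]
where the subscript denotes the negative part. So a large interval also has $y(S)\le-cS^2$.

Let $i<i'<n$ index two successive large intervals. Between them $K$ decreases by at most $C\eta_{i'}^{1/4}$. Since $b$ increases, $\Delta(b)-\Omega(K)$ increases by at most $C\eta_{i'}^{1/4}$. It follows that $S_i^2\le C\eta_{i'}^{1/4}$. Hence all the intervals before $t_n$, except the last large one, together change $K$ by at most $C\eta_n^{1/8}$.

The last large interval therefore takes $K$ from $K_1+o(1)$ to $\mu+o(1)$, and $\chi$ from $\chi_1+o(1)$ to $1/\mu-o(1)$. It starts at $b_1+o(1)$, because $y(0)\to0$. Its slope $\vt$ solves (\ref{tstar}) in the limit. With Lemma \ref{fast}, we conclude that locally uniformly in $\chi<1/\mu$,
\begin{equation}
b\to 2T\min(\chi,\chi_1)+2\vt_*\,(\chi-\chi_1)_+ .
\label{broken}
\end{equation}

\emph{Step 2: the slope $\vt_*$ propagates to short times.} Take $L$ and $\zeta$ from Lemma \ref{step}; the constant $C_1$ found below does not depend on them. Fix a small $d>0$. By (\ref{broken}), for small $v$ we have $|b-b_1|+Z\le Cd$ at all times with $|\chi-\chi_1|\le d$. By (\ref{area}) and $r\ge e^{-C\tau}$, these times satisfy (i) and exceed $2L$ if $d$ is small enough.

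Define $\tau_0$ by $\chi(\tau_0)=\chi_1+d$. Then $\tau_0\to\infty$ and $v\tau_0\to0$. Since $\lambda<1$, $Z(\tau_0)$ has a positive limit, so $\ell(\tau_0)$ is bounded below. We construct times $\tau_{i+1}\in[\tau_i/L,\tau_i/2]$ with
\[
\ell(\tau_{i+1})>(\tau_{i+1}/\tau_i)^\beta\,\ell(\tau_i),
\]
for as long as $\chi(\tau_i)\ge\chi_1-d$. Suppose that $\tau_0,\dots,\tau_q$ have been constructed and satisfy this last condition.

For $1\le i\le q$ we have $r(2L\tau_i)\le r(\tau_{i-1})\le2^{\beta-1}r(\tau_i)$, so Lemma \ref{one} applies at $\tau_i$ with ratio $2L$. At $\tau_0$ it applies with any fixed ratio larger than $2L$ and $2/(\mu\ell(\tau_0))$. We obtain numbers $\vt_i$ with
\[
\int_{\tau_i/2L}^{\tau_i}|b'-2\vt_ir|\le e_i\,\ell(\tau_i),\qquad
e_i=C'\frac{v\tau_i}{\ell(\tau_i)^3}\le C''\,v\tau_0\;2^{-(1-3\beta)i},
\]
where $C',C''$ depend on $L$ and $d$. Because $\beta<1/3$, $\sum e_i\to0$ uniformly in $q$.

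Successive ranges overlap on $[\tau_i/2,\tau_i]$, where $\int r\ge\ell(\tau_i)/2\ge\ell(\tau_{i-1})/2L$. Hence $|\vt_i-\vt_{i-1}|\le e_i+Le_{i-1}$. By (\ref{broken}), $\vt_0\to\vt_*$. So $\max_i|\vt_i-\vt_*|\to0$, and (ii) holds at $\tau_q$.

It remains to check (iii). On each $[\tau_i,\tau_{i-1}]$ the increment of $b$ is at most $(2\vt_*+1)$ times that of $\chi$. For $u$ in this interval,
\[
b(u)-b(\tau_q)\le C\big(\chi(\tau_{i-1})-\chi(\tau_q)\big)\le CL\,r(\tau_q)\,u .
\]
For $u\ge\tau_0$, (\ref{broken}) and the boundedness of $\kappa$ give
\[
\kappa(b(\tau_0))-\kappa(b(u))\le C\big(\chi(u)-\chi(\tau_0)\big)+o(1)\le C\,r(\tau_0)\,u .
\]
So (iii) holds for small $v$, with $C_1$ independent of $L$, $\zeta$ and $d$. Lemma \ref{step} now provides $\tau_{q+1}$.

The times decrease geometrically, so the construction ends at some $\tau_q$ with $\chi(\tau_q)<\chi_1-d$. The estimates above show that the oscillation of $b-2\vt_*\chi$ on $[\tau_q,\tau_0]$ tends to zero. This contradicts (\ref{broken}), because $\vt_*\ne T$.
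\end{proof}

\section*{Conclusions}

For monotone steady states, continuous r.s.b.\ implies dry friction throughout the glass phase. The short time dynamics reaches the plateau of the replica solution. Beyond the plateau, a hierarchy of effective temperatures would require more power than the drive supplies, and the system relaxes on the single scale $1/v$. For a particle the same obstruction produces pinning in the one step regime, at least up to Horner's value $\gamma_c$.

Several questions remain open. We have not proved that $F\to0$ when $\lambda<R(1/3)$, as the analysis of \cite{Ho} suggests, and the case $D=0$, $\gamma=1$ is not covered. We have not excluded non monotone steady states, nor shown that a given initial condition converges to a steady state. Finally, the network equation uses time translation invariance. Our theorems therefore do not decide the fate of the hierarchy in aging without a drive, although the available energy is limited there too.

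\section*{Appendix A}

\begin{theorem}
Suppose that
\begin{equation}
\mu T>p\,\Delta(b_1). \tag{E}
\end{equation}
Then for all small $v>0$ there is a monotone steady state whose correlation $\cC$ is positive definite.
\end{theorem}

Under (C), condition (E) holds in an interval of temperatures below $T_c$ as soon as it holds at $T_c$. There it reads $(1+\gamma)\,\mu I(\mu)\,b_1>G(\mu)(\theta+b_1)$, with $\theta+b_1=(2\gamma I(\mu))^{1/(1+\gamma)}$. This is true in any dimension if $\mu>4D/\gamma$ and $\theta$ is small. For $D=0$ it becomes $\theta<p\,(2\gamma/\mu^2)^{1/(1+\gamma)}$, which includes the values $\gamma=1/2$, $\mu=1/8$, $\theta=5$ used in \cite{FM}.

For $D=0$ and $\gamma>1$, choose $b_1$ with $1<(1+\gamma)b_1/(\theta+b_1)<2$. Put $K_1=\kappa(b_1)^{1/2}$ and $T=K_1b_1/2$, and take $\mu$ slightly below $K_1$. These parameters are in the glass phase and satisfy (E).

We use a theorem of Miller \cite{Mi}: if a continuous kernel $\alpha$ on $[0,\infty)$ is positive, nonincreasing and log-convex, then the solution of $\psi+\alpha*\psi=\alpha$ is nonnegative and has integral at most $1$. With $\alpha=K+\e$ and $\psi=-r_\e'$, it shows that (\ref{eqr}) has a nonnegative nonincreasing solution whenever $K$ is positive, nonincreasing and log-convex.

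\begin{proof}[Proof of Theorem 3]
\emph{The map.} Let $\mathcal X$ be the set of pairs $(K,B)$ of functions on $[0,\infty)$ with the following properties. The function $K$ is nonincreasing, log-convex and $\kappa(0)$-Lipschitz, with
\[
\mu\le K(\tau)\le\mu+\int_\tau^\infty\kappa(v^2u^2)\,du .
\]
The function $B$ is nondecreasing and $(4T+2\Delta(0)/\mu)$-Lipschitz, vanishes at $0$, and has a conditionally negative definite even extension. The set $\mathcal X$ is convex, and compact for the norm $\sup e^{-\tau}|\cdot|$.

Let $g\in[0,1]$ be a factor multiplying the disorder. Given $(K,B,g)$, solve (\ref{eqr}) and form $r$, $\chi$, $J$ and $b=B+v^2\tau^2$. Put
\[
\bar b(\tau)=2T\chi(\tau)+\max_{u\le\tau}\big(b(u)-2T\chi(u)\big),\qquad
K^\sharp(\tau)=\mu+g\int_\tau^\infty\kappa(\bar b)\,r .
\]
Then $\bar b\ge b$ and $\bar b'\ge2Tr$. Let $B^\sharp$ be given by (\ref{eqc}) with $g\Delta(b)$ in place of $\Delta(b)$. The functions $K^\sharp$ and $B^\sharp$, and the number
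\[
\mathcal M=\inf_\tau\big[TK^\sharp-pg\,\Delta(\bar b)\big],
\]
depend continuously on $(K,B,g)$. Indeed the solution of (\ref{eqr}) is continuous in $K$ on compact intervals, and the tails are controlled by $r_\e\le1/\mu\tau$, by $b\ge v^2\tau^2$, and by $\int|J(u)-J(u-\tau)|\,du\le2\tau/\mu$.

If $\mathcal M\ge0$, then $(K^\sharp,B^\sharp)\in\mathcal X$. To see this, note that almost everywhere
\[
\frac d{d\tau}\ln\frac{\kappa(\bar b)}{K^\sharp}
\le\frac{2(1+\gamma)\,r}{\theta+\bar b}\Big(\frac{pg\,\Delta(\bar b)}{K^\sharp}-T\Big)\le0 .
\]
So $-(\ln K^\sharp)'=g\,r\,\kappa(\bar b)/K^\sharp$ is nonincreasing, and $K^\sharp$ is log-convex. As in (\ref{two}), $\frac12(B^\sharp)'=2Tj+gP(\frac12\kappa(b)b')$, which lies between $0$ and $2T+\Delta(0)/\mu$. Since $\Delta$ is completely monotone, $\Delta(b)$ is positive definite by Schoenberg's theorem, and so is $2TJ+gJ*\Delta(b)$. The other conditions are immediate.

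\emph{Fixed points.} Let $\mathcal F$ be the compact set of triples with $\mathcal M\ge0$ and $(K^\sharp,B^\sharp)=(K,B)$. Consider such a triple with $g>0$. Since $\kappa(b)\ge\kappa(\bar b)$ and $B'\ge0$, equation (\ref{kirch}) holds with $k=g\kappa(\bar b)r$ and a strictly positive source. The proof of Lemma \ref{net} gives $B'\ge2Tr$. Hence $\bar b=b$, and the triple is a monotone steady state for the disorder $g\Delta$.

We claim that $\mathcal M>0$ on $\mathcal F$ when $v$ is small. This is clear for $g\le g_0=\mu T/2\Delta(0)$. For $g\ge g_0$ the constants in Lemma \ref{fast} are uniform. Take a sequence of fixed points with $v\to0$, $g\to g_\infty\ge g_0$ and $K(t')\to K_\infty$. Then $K_\infty$ minimises $K-g_\infty\Delta(2TG(K))/T$. Since $\Delta(2TG(K))$ increases with $K$ and $g_\infty\le1$, we have $K_\infty\le K_1$. Therefore $\lim b(t')\ge b_1$, and for $\tau\ge t'$
\[
TK-pg\,\Delta(b)\ge\mu T-p\,\Delta(b_1)-o(1).
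\]
On $[0,t']$ the quantity $TK-g\Delta(b)$ is constant up to $o(1)$. As $p<1$, the same lower bound holds there. The claim follows from (E).

\emph{Conclusion.} By Dugundji's theorem \cite{Du}, the map $(K,B,g)\mapsto(K^\sharp,B^\sharp)$ extends from the closed set $\{\mathcal M\ge0\}$ to a continuous map $\Psi:\mathcal X\times[0,1]\to\mathcal X$. Choose a continuous $h:\mathcal X\times[0,1]\to[0,1]$ which equals $1$ on $\mathcal F$ and $0$ on $\{\mathcal M\le0\}$. By Schauder's theorem, $(\Psi,h)$ has a fixed point.

If $\mathcal M\le0$ at this point, then $g=h=0$ and so $\mathcal M=\mu T$, a contradiction. The fixed point therefore lies in $\mathcal F$, and $g=h=1$. It is the required steady state.
\end{proof}

\end{document}
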